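# A short proof of the Lipschitz bounds on the performance of a control policy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fonteneau, Murphy, Wehenkel and Ernst showed that, for a deterministic Lipschitz continuous system, a sample of one-step transitions yields a lower bound on the return of a policy, with an error at most proportional to the covering radius of the sample. We obtain both the validity and the tightness of this bound from one triangle inequality and one weighted sum. The proof needs neither value functions nor an induction on the horizon. It keeps the original assumptions and the original bound, and its constant is never larger than the original one.**

## I. Introduction

In medicine, finance and engineering, a control policy must often be assessed before it can be tried, from data recorded under other policies. A point estimate of its return may then be insufficient. One wants a number that the return is certain to reach, and an assurance that this number is not too pessimistic.

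For deterministic Lipschitz continuous systems, Fonteneau, Murphy, Wehenkel and Ernst [3] provide both. They score a sequence of observed transitions by adding up its rewards and subtracting a penalty for each jump between consecutive transitions. Their main result is that the best score $B^*$ and the true return $J$ satisfy

$$0\le J-B^*\le C\alpha^*, \tag{1}$$

where $\alpha^*$ is the covering radius of the sample and $C$ depends only on the horizon and the Lipschitz constants [3, Theorems 4.1 and 6.1]. The result has since been applied to policy search [4] and incorporated in a general theory of artificial trajectories [6]. A discounted analogue, which assumes a Lipschitz state-action value function, is given in [8].

The proof in [3] has three stages. An induction shows that the state-action value functions are Lipschitz continuous. The Bellman equation is then iterated along a sequence of transitions, which gives the left inequality in (1). A separate estimate, on the nearest neighbors of the true trajectory, gives the right one.

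The shortest argument that we can assemble from later work keeps the first two stages, in two-sided form. It replaces the third by the greedy construction of [5], in which each transition is chosen to minimize the jump from its predecessor. The first two stages can alternatively be replaced by solving a recursion for the state error, as in the analysis of learned models [9], [1], [7, Lemma 1], and rearranging the resulting double sum. For open-loop policies, the trust-region relaxations of [2] also bound the return through state errors. Each of these routes first propagates errors over the horizon, and then needs a further argument to produce a sequence with small jumps.

In this paper, both tasks are done by the same calculation. We compare the jump $\delta_t$ that precedes a transition with the distance $e_t$ from that transition to the true trajectory. The usual error recursion reads $e_t\le\delta_t+Ke_{t-1}$, where $K$ is a closed-loop Lipschitz constant. This is one half of the triangle inequality $|\delta_t-e_t|\le Ke_{t-1}$. We keep both halves and sum them with the weights $w_t$ already present in the score $B$, which gives

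$$|J-B-E|\le E,\qquad E=\sum_t w_te_t .$$

One side of this inequality is the validity of the bound, and the other is its tightness.

The ingredients are known. The bound, its algorithm and the choice of nearest neighbors of the true trajectory are due to [3], whose tightness proof contains the other half of the triangle inequality with $\alpha^*$ in place of the $e_t$. Summing a recursion against backward weights is a standard form of the discrete Grönwall argument. Our value of $C$ can also be obtained by the greedy route. Our contribution is the reduction of the whole of (1) to the inequality above, which we have not seen in earlier work.

Section II sets out the problem and the bound. Section III proves the two-sided inequality. Section IV recalls how $B^*$ is computed, Section V deduces (1), and Section VI concludes. None of the proofs relies on a cited result.

## II. Formulation of the problem

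Let the state space $X$ and the action space $U$ be normed vector spaces, or subsets of such spaces. For state-action pairs $z=(x,u)$ and $z'=(x',u')$, write

$$d(z,z')=\|x-x'\|+\|u-u'\|.$$

Fix a horizon $T\ge1$. Sums over $t$ always run from $0$ to $T-1$. The dynamics $f:X\times U\to X$, the reward function $\rho:X\times U\to\mathbb R$ and the policy $h:\{0,\dots,T-1\}\times X\to U$ satisfy, for all values of their arguments,

$$\|f(z)-f(z')\|\le L_f\,d(z,z'), \tag{2}$$

$$|\rho(z)-\rho(z')|\le L_\rho\,d(z,z'), \tag{3}$$

$$\|h(t,x)-h(t,x')\|\le L_h\|x-x'\|. \tag{4}$$

The nonnegative constants $L_f,L_\rho,L_h$ are given, and need not be minimal. From an initial state $x_0$, the true trajectory and its return are defined by

$$z_t=(x_t,h(t,x_t)),\qquad x_{t+1}=f(z_t),\qquad J=\sum_t\rho(z_t).$$

The functions $f$ and $\rho$ are observed only through a finite nonempty sample of four-tuples $\mathcal F=\{(x^l,u^l,r^l,y^l)\}_{l=1}^{|\mathcal F|}$. With $z^l=(x^l,u^l)$, these satisfy $r^l=\rho(z^l)$ and $y^l=f(z^l)$.

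We now define the bound of [3]. Put $K=L_f(1+L_h)$ and

$$w_t=L_\rho\,(1+K+\dots+K^{T-t-1}),\qquad 0\le t<T.$$

With $w_T=0$, these weights satisfy

$$w_t=L_\rho+Kw_{t+1},\qquad 0\le t<T. \tag{5}$$

A sequence of four-tuples is specified by its indices $\tau=(l_0,\dots,l_{T-1})$, with repetitions allowed. With the convention $y^{l_{-1}}=x_0$, let

$$p_t=\big(y^{l_{t-1}},h(t,y^{l_{t-1}})\big),\qquad \delta_t=d(z^{l_t},p_t).$$

Thus $p_t$ is the pair from which the policy would continue after the previous four-tuple, and $\delta_t$ is the jump from there to the current one. The score of $\tau$ and the best score are

$$B(\tau)=\sum_t\big(r^{l_t}-w_t\delta_t\big),\qquad B^*=\max_\tau B(\tau). \tag{6}$$

In [3], the quantities $w_t$, $J$, $B(\tau)$ and $B^*$ are written $L_{Q_{T-t}}$, $J_T^h(x_0)$, $B^h(\tau,x_0)$ and $B^*_{\mathcal F^T}(x_0)$.

## III. Bounding the return from a sequence of four-tuples

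The next theorem says that no score exceeds the return, and that a sequence which stays near the true trajectory has a score near the return. The proof considers the triangle with vertices $z^{l_t}$, $p_t$ and $z_t$. Two of its sides have lengths $\delta_t$ and $e_t$, and the third is controlled by $e_{t-1}$.

**Theorem 3.1 (Two-sided bound):** *For any sequence $\tau$, let $e_t=d(z^{l_t},z_t)$ and $E=\sum_t w_te_t$. Then*

$$0\le J-B(\tau)\le 2E. \tag{7}$$

*Proof:* Set $e_{-1}=0$. For $0\le t<T$, the triangle inequality, (4) and (2) give in turn

$$|\delta_t-e_t|\le d(p_t,z_t)\le(1+L_h)\,\|y^{l_{t-1}}-x_t\|\le Ke_{t-1}. \tag{8}$$

In the last step, $y^{l_{t-1}}-x_t$ equals $f(z^{l_{t-1}})-f(z_{t-1})$ if $t\ge1$, and vanishes if $t=0$. By (3) and (8),

$$
\begin{aligned}
|J-B(\tau)-E|
&=\Big|\sum_t\big[\rho(z_t)-\rho(z^{l_t})+w_t(\delta_t-e_t)\big]\Big|\\
&\le\sum_t\big(L_\rho e_t+Kw_te_{t-1}\big)\\
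&=\sum_t\big(L_\rho+Kw_{t+1}\big)e_t=E.
\end{aligned}
$$

The shift of index uses $e_{-1}=w_T=0$, and the last equality is (5). The resulting inequality is equivalent to (7). ∎

## IV. Computing the highest lower bound

This section is not needed for (1). For completeness, we recall the observation of [3] that $B^*$ can be computed by the Viterbi algorithm [10].

Let $b_t(l)$ be the largest sum of the terms $0,\dots,t$ in (6), over all $(l_0,\dots,l_t)$ with $l_t=l$. The term of index $t$ depends only on $l_{t-1}$ and $l_t$. Separating cases according to the value $k$ of $l_{t-1}$ therefore gives

$$
\begin{aligned}
b_0(l)&=r^l-w_0\,d\big(z^l,(x_0,h(0,x_0))\big),\\
b_t(l)&=r^l+\max_k\Big[b_{t-1}(k)-w_t\,d\big(z^l,(y^k,h(t,y^k))\big)\Big],\qquad 1\le t<T.
\end{aligned}
$$

Then $B^*=\max_l b_{T-1}(l)$. The computation takes $O(T|\mathcal F|^2)$ arithmetic operations and evaluations of $d$ and $h$.

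## V. Tightness of the lower bound $B^*$

It remains to make each $e_t$ as small as possible in Theorem 3.1. Since $e_t$ depends on $\tau$ only through $l_t$, this can be done independently at each time. Define

$$\alpha_t=\min_l d(z^l,z_t),\qquad \alpha^*=\sup_{z\in X\times U}\ \min_l d(z^l,z),\qquad W=\sum_t w_t.$$

**Theorem 5.1 (Validity and tightness of $B^*$):** *Under the assumptions of Section II,*

$$0\le J-B^*\le2\sum_t w_t\alpha_t. \tag{9}$$

*In particular, if $\alpha^*$ is finite, then (1) holds with $C=2W$.*

*Proof:* The left inequality in (7) holds for every $\tau$, so $B^*\le J$. Now choose each $l_t$ so that $e_t=\alpha_t$. For this sequence, the right inequality in (7) gives $J-B^*\le J-B(\tau)\le2\sum_t w_t\alpha_t$. Finally, $\alpha_t\le\alpha^*$ for every $t$. ∎

This completes the proof of the main result. We add three remarks on its strength.

**Remark 5.2 (Comparison of constants):** The proof of [3, Theorem 6.1] produces the constant $C_0=TL_\rho+(1+K)W$. Summing (5) over $t$ gives

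$$W=TL_\rho+K(W-w_0). \tag{10}$$

Hence $C_0=2W+Kw_0\ge 2W$, so Theorem 5.1 also implies the explicit form of the original estimate.

**Remark 5.3 (Upper bound):** Let $\overline B=\min_\tau\sum_t(r^{l_t}+w_t\delta_t)$. Applying Theorem 5.1 to the reward function $-\rho$ gives $0\le\overline B-J\le2\sum_t w_t\alpha_t$. This is the upper bound announced in [3, Section VII], together with its tightness.

**Remark 5.4 (A case of equality):** The right inequality in (9) is attained for every $T$, $L_f$, $L_\rho$ and $L_h$. Take $X=U=\mathbb R$, $x_0=0$,

$$f(x,u)=-L_fx,\qquad \rho(x,u)=-L_\rho x,\qquad h(t,x)=L_hx,$$

and the single four-tuple $(1,0,-L_\rho,-L_f)$. The true trajectory stays at $(0,0)$, so $J=0$ and $\alpha_t=1$. The only sequence has $\delta_0=1$ and $\delta_t=1+K$ for $t\ge1$. By (10),

$$J-B^*=TL_\rho+W+K(W-w_0)=2W.$$

This example concerns (9) only, since $\alpha^*$ is infinite here.

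## VI. Conclusions and future research

We have proved the validity and the tightness of the bound of [3] together, by summing the triangle inequality (8). The weights enter only through the identity (5), so their interpretation as Lipschitz constants of value functions is not needed.

The proof also shows which assumptions matter. It uses no linear structure, and so applies to metric state and action spaces. It invokes (2)–(4) only to compare a point of the true trajectory with a point of the sample. In the form (9), it remains informative on unbounded spaces, where no finite sample has a finite covering radius.

Two limitations of the bound remain. Valid Lipschitz constants must be supplied, and the weights grow exponentially with the horizon when $K>1$. Remark 5.4 shows that the error of $B^*$ can really be this large when the sample is only known to be close to the true trajectory. It would be interesting to know whether tighter bounds, such as the Lagrangian relaxations of [2], admit an equally short analysis that quantifies their advantage.
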